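# Delayed-Impact Fairness Guarantees in Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ELF algorithm of Weber et al. (2022) trains a classifier that, with high confidence, leaves no demographic group worse off in the long term. We ask whether an algorithm can guarantee that no group is worse off *on average* over the training data. With a fixed sample size, the answer depends on whether the groups respond to predictions in linearly independent ways. If they do, exactly $2k-1$ data points are needed to help $k$ groups, and a modified ELF converges. If they do not, as when two groups respond identically, the average output of every such algorithm equals the model already deployed, however large the dataset. Randomizing the sample size $N$ removes this obstruction, and we determine how much randomness is required. Moments $\|N\|_r=O(w_r)$ suffice if and only if $\sum_r (rw_r)^{-1/2}<\infty$. In particular, a tail of order $\exp(-cy/\log^{2+\epsilon}y)$ for $\Pr(N>y)$ is achievable, and a tail of order $\exp(-cy/\log^{2}y)$ is not.

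## 1 Introduction

A classifier used in lending or hiring can satisfy static fairness criteria and still lower a group's long-term well-being (Liu et al., 2018). Weber et al. (2022) address this *delayed impact* (DI) without modeling its dynamics. Their algorithm, ELF, selects a candidate model and tests it on outcomes logged under an existing classifier. It then returns the candidate or "No Solution Found" (NSF). Each group is harmed with probability at most $\delta$.

This guarantee does not fix the sign of a group's expected change in well-being. If a group can be harmed and cannot be helped, occasional false approvals are offset by nothing. *We ask whether an algorithm can learn while ensuring, for every distribution, that no group loses in expectation.*

**Loan repayment example.** A regulator oversees many banks, each of which retrains its repayment classifier on its own records. The regulator accepts that some banks will err, but requires that the procedure lower no group's expected savings rate. Suppose two groups of applicants have the same feature distribution and benefit equally from loans. This looks like the easiest case, since there is no conflict to resolve. We show that any compliant procedure with a fixed sample size gives both groups an expected benefit of exactly zero. The regulator can avoid this outcome by having a small random fraction of banks run a different test on a random number of records.

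**Contributions.** We prove the following.

**1)** With a fixed sample size, fairness in expectation prevents learning exactly when the groups' responses are linearly dependent. This remains true if each group may lose up to any fixed fraction $\kappa<1$ of what the others gain.

**2)** When the responses are independent, $2k-1$ data points are necessary and sufficient for a strict gain. A modified fairness test, ELF-F, converges to any strictly fair candidate.

**3)** A second test, ELF-R, uses a random sample size and needs no independence condition. It keeps ELF's high-confidence guarantee and its $n^{-1/2}$ approval margin.

**4)** The condition that ELF-R imposes on the moments of the sample size is necessary for every algorithm, including those that stop adaptively.

**Limitations and future work.** ELF's expected harm is at most $\delta$ when DI lies in $[0,1]$. Our results concern whether this harm can be eliminated, and do not show that it is large. The expectation includes the algorithm's own randomness. We assume binary predictions, bounded DI and stationarity, and our outputs may leave the parametric class containing the candidate. ELF-F is not computationally efficient, and we do not optimize the dependence of either test on $k$.

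## 2 Problem statement

A data point is $Z=(X,Y,T,\widehat Y,I)$. The features $X$ lie in a standard Borel space $\mathcal X$, the label $Y$ and logged prediction $\widehat Y$ are binary, $T\in\{1,\dots,k\}$ is the group, and $I\in[0,1]$ is the delayed impact. A *model* is a measurable map $\pi:\mathcal X\to[0,1]$ giving the probability of predicting 1.

**Assumption 1.** The behavior model $\beta$ is known and takes values in $[b,1-b]$, for some $b\in(0,1/2]$. Moreover, $\Pr(\widehat Y=1\mid X,Y,T)=\beta(X)$.

**Assumption 2.** The law of the delayed impact, given $X,Y,T$ and the prediction, is the same under every model.

Let $\mathcal P$ be the convex set of all laws of $Z$ satisfying Assumption 1. Define
$$H=I\left(\frac{\widehat Y}{\beta(X)}-\frac{1-\widehat Y}{1-\beta(X)}\right),\qquad v_j(A)=\mathbf E\big[\mathbf 1\{X\in A,\,T=j\}\,H\big].$$
We call the signed measure $v_j$ the *impact profile* of group $j$. It records where, and by how much, predicting 1 helps that group. We have $|H|\le1/b$ and $|\mathbf E[H\mid X,Y,T]|\le1$, so $v_j$ has total variation at most one. By importance sampling, the *gain* of group $j$ is
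$$G_j(\pi):=\int(\pi-\beta)\,dv_j=\Pr(T=j)\,\big(\mathbf E[I^\pi\mid T=j]-\mathbf E[I^\beta\mid T=j]\big),$$
where $I^\pi$ is the DI under $\pi$. Thus $G_j(\pi)\ge0$ is the long-term improvement constraint of Weber et al., with the population DI of $\beta$ as its threshold.

**Definition 1.** A law $P\in\mathcal P$ is *degenerate* if $v_1,\dots,v_k$ are linearly dependent.

### 2.1 Algorithmic properties of interest

An algorithm $a$ has a random seed and reads i.i.d. data points up to a stopping time $N$. It then returns a model $a(D)$, where $a(D)(x)$ is jointly measurable. NSF leaves $\beta$ in place, so we identify the two. Write
$$\bar\pi_P(x)=\mathbf E_P[a(D)(x)],\qquad \Gamma_j(P)=\mathbf E_P[G_j(a(D))]=\int(\bar\pi_P-\beta)\,dv_j.$$

**Definition 2.** An algorithm is *$\kappa$-fair in expectation* if
$$\Gamma_j(P)+\kappa\sum_{l\ne j}\Gamma_l(P)\ge0\qquad\text{for all }j\text{ and all }P\in\mathcal P.$$
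When $\kappa=0$, we call it *fair in expectation*. It is *Seldonian at level $\delta$* if $\Pr(\min_jG_j(a(D))<0)\le\delta$ for all $P$. It *stalls* at $P$ if $\bar\pi_P=\beta$.

An algorithm that stalls has the same expected accuracy as $\beta$ and gives every group an expected gain of zero.

A *growth sequence* satisfies $1\le w_1\le w_2\le\cdots$ and $w_{2r}\le Kw_r$ for some constant $K\geq 2$. An algorithm *has growth $w$* if $\sup_P(\mathbf E_PN^r)^{1/r}=O(w_r)$. The relevant condition will be
$$\sum_{r\ge1}\frac1{\sqrt{r\,w_r}}<\infty.\tag{1}$$

## 3 Methods for enforcing fairness in expectation

We keep ELF's candidate selection and replace its fairness test. The candidate $\pi_c$ is computed from a separate dataset $D_c$. We condition on $D_c$ and treat $\pi_c$ as fixed.

### 3.1 Deriving estimates whose expected gain has a known sign

With a fixed sample size, we perturb the candidate so that each expected gain contains a squared determinant. Put $h_0=\pi_c-\beta$, and fix *probes* $h_1,\dots,h_k:\mathcal X\to[-1,1]$. Let $[\mu\,|\,M]$ be the $k\times(k+1)$ matrix with entries $\int h_l\,dv_j$. Its zeroth column is $\mu=(G_j(\pi_c))_j$. Each entry is the mean of the observable quantity $\mathbf 1\{T=j\}h_l(X)H$.

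For a $k\times(k+1)$ matrix $B$ with columns indexed by $0,\dots,k$, let $\operatorname{cof}(B)_l$ be $(-1)^l$ times the determinant obtained by deleting column $l$. For every $k\times k$ matrix $A$,
$$B\operatorname{cof}(B)=0,\qquad \operatorname{cof}(AB)=\det(A)\operatorname{cof}(B),\qquad \operatorname{cof}([0\,|\,\mathrm{Id}])=e_0.$$

Split the data into batches $0,\dots,2k$, each of size $m$, and form three matrices of sample means:

- $[\hat\mu\,|\,\widehat M]$ from batch 0;
- $M'$, whose row $j$ comes from batch $j$;
- $[\mu''\,|\,M'']$, whose row $j$ comes from batch $k+j$.

Given $\gamma,\rho\in(0,1)$, let $\mathcal E$ be the event that $\min_j\hat\mu_j\ge2\gamma$ and $\sigma_{\min}(\widehat M)\ge\rho$. Set $V=0$ outside $\mathcal E$. On $\mathcal E$, set
$$V=\frac{\det(M')\,\operatorname{cof}([\mu''-\hat\mu\,|\,M''])}{\det(\widehat M)^2}\in\mathbb R^{k+1}.\tag{2}$$

### 3.2 A test that can answer with a negative number

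With a random sample size, we cancel false approvals by occasionally moving *away* from the candidate.

**Lemma 1 (Signed test).** *Let $w$ be a growth sequence satisfying (1). There is a constant $C$, depending only on $w$, with the following property. For every $n\ge1$ and $\varepsilon\in(0,1/2)$, some procedure reads i.i.d. signs of unknown mean $y\in[-1/2,1/2]$ and returns $S\in[-b,1]$ such that:*

1. *$\mathbf ES=0$ if $y\le0$, and $\mathbf ES\ge0$ if $y>0$.*
2. *With probability $1-\varepsilon$, decided in advance, it runs a $\{0,1\}$-valued threshold test on $n$ signs. This test returns 1 with probability at most $\varepsilon$ if $y\le0$. It returns 1 with probability at least $1-\varepsilon$ if $y\ge C\sqrt{\log(1/(b\varepsilon))/n}$.*
3. *The number $N$ of signs is chosen before any are read, and $(\mathbf EN^r)^{1/r}\le Cnw_r$ for all $r$.*

**Proof.** See Appendix C. ∎

### 3.3 Complete algorithms

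**Algorithm 1 (ELF-F).** Input: $\pi_c$, the probes, $\gamma,\rho,\delta$, and $(2k+1)m$ data points.

1. Let $\bar V$ and $p$ be the averages of $V$ and $\mathbf 1_{\mathcal E}$ over all orderings of the data.
2. Set $p'=\max\{p,\delta/2\}$.
3. With probability $p'$, return $\beta+(1-\gamma)\sum_{l=0}^k(\bar V_l/p')h_l$. Otherwise return NSF.

**Algorithm 2 (ELF-R).** Input: $\pi_c$, $n$, $\delta$, and a growth sequence satisfying (1).

1. For each group $j$, take a fresh block of data. Convert each point into a random sign with conditional mean $\frac b2\mathbf 1\{T=j\}(\pi_c-\beta)(X)H$.
2. Apply Lemma 1 to these signs with $\varepsilon=\delta/(2k)$, obtaining $S_j$.
3. Return $\beta+S(\pi_c-\beta)$, where $S=\prod_jS_j$.

## 4 Theoretical results

We first determine what a fixed sample size permits.

**Theorem 1.** *Let $\kappa\in[0,1)$, and let $a$ be $\kappa$-fair in expectation and use at most $n$ data points.*

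*(a) The algorithm stalls at every degenerate $P$.*

*(b) If $n\le2k-2$, then $\Gamma_j(P)=0$ for every $j$ and every $P$.*

*(c) Conversely, there is an algorithm using $2k-1$ data points that is fair in expectation and has $\Gamma_j(P)>0$ for every $j$ and every nondegenerate $P$.*

**Proof.** See Appendix A. ∎

The restriction $\kappa<1$ is sharp. At $\kappa=1$ only the total gain is protected. The groups can then be merged, and (c) with $k=1$ gives a positive total gain whenever $\sum_jv_j\ne0$.

The gain in (c) may be tiny. With more data, ELF-F recovers nearly all of the candidate's gain.

**Theorem 2.** *There is a constant $C_k$ with the following property. If $m\ge C_k\log(2/\delta)/(b^4\rho^2\gamma^2)$, then ELF-F always returns a valid model, is fair in expectation, and is Seldonian at level $\delta$. If also $\min_jG_j(\pi_c)\ge3\gamma$ and $\sigma_{\min}(M)\ge2\rho$, then $\|a(D)-\pi_c\|_\infty\le2\gamma$ with probability at least $1-\delta$.*

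**Proof.** See Appendix B. ∎

**Corollary 1 (Consistency).** *Fix a candidate selection rule. Suppose that under $P$ its candidate satisfies $\min_jG_j(\pi_c)\ge\gamma_0>0$ with probability tending to one. Then a sequence of fixed-size algorithms that are fair in expectation can achieve $\|a(D)-\pi_c\|_\infty\to0$ in probability if and only if $P$ is nondegenerate. One sequence works for all such nondegenerate $P$.*

**Proof.** See Appendix B. ∎

We now turn to random sample sizes.

**Theorem 3.** *If $w$ satisfies (1), then ELF-R is fair in expectation and Seldonian at level $\delta$. Its test uses exactly $kn$ data points with probability at least $1-\delta$, and $(\mathbf EN^r)^{1/r}\le Cknw_r$. It returns exactly $\pi_c$ with probability at least $1-\delta$ whenever*
$$\min_jG_j(\pi_c)\ge\frac Cb\sqrt{\frac{\log(2k/(b\delta))}{n}}.$$
*Here $C$ depends only on $w$.*

**Proof.** See Appendix C. ∎

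**Theorem 4.** *If a growth sequence $w$ violates (1), then every algorithm with growth $w$ that is $\kappa$-fair in expectation, for some $\kappa\in[0,1)$, stalls at every degenerate $P$.*

**Proof.** See Appendix D. ∎

Together, Theorems 3 and 4 show that (1) is the exact criterion.

**Corollary 2.** *Let $\alpha\ge0$, and let $P$ be degenerate and admit a model that strictly helps every group. There is an algorithm that is fair in expectation, does not stall at $P$, and satisfies*
$$\sup_{Q\in\mathcal P}\Pr\nolimits_Q(N>y)\le C\exp\big(-cy/\log^\alpha(y+e)\big)\qquad(y\ge0)$$
*for some $C,c>0$, if and only if $\alpha>2$.*

**Proof.** See Appendix D. ∎

## 5 Analytical evaluation

We examine three questions through exact calculations rather than experiments.

**RQ1: Could an accept-or-reject test suffice?** Fix $\pi_c\ne\beta$ and a test that approves it with positive probability under some $P$. Choose $x$ with $\pi_c(x)\ne\beta(x)$. Let $Q$ be a law concentrated on $X=x$, $T=1$ under which $\pi_c$ harms group 1 (Appendix A constructs one). For small $\theta>0$, the candidate also harms group 1 under $\theta P+(1-\theta)Q$. The test still approves with positive probability, because this mixture dominates $P$. Hence $\Gamma_1<0$.

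*No test of this form is fair in expectation unless it never approves.*

**RQ2: When does degeneracy occur?** Weber et al. use two groups and $I=\alpha\widehat Y+(1-\alpha)\xi_T$, where the noise $\xi_T$ depends on the group. If we take this noise to lie in $[0,1]$, then $v_j=\alpha\Pr(X\in\cdot\,,T=j)$. For $\alpha>0$, the law is therefore degenerate exactly when $X$ and $T$ are independent.

*In this model, a fixed-size algorithm that is fair in expectation can help the groups only if the features carry information about group membership.*

**RQ3: What happens near degeneracy?** Let $\mathcal X=\{1,2\}$, $k=2$, $\beta\equiv1/2$, $Y=1$ and $I=\widehat Y$. Under $P_\theta$, give the pair $(X,T)=(x,j)$ probability $(1+\theta)/4$ if $x=j$, and $(1-\theta)/4$ otherwise. The candidate $\pi_c\equiv1$ is perfectly accurate and gives each group gain $1/4$.

The law $P_0$ is degenerate, and $\mathrm{KL}(P_\theta\|P_0)\le\theta^2$. For any size-$n$ algorithm that is fair in expectation, Theorem 1(a) and Pinsker's inequality give
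$$\|\bar\pi_{P_\theta}-\beta\|_\infty\le\theta\sqrt{n/2}.$$
The probes $h_l=\mathbf 1\{x=l\}$ have $\sigma_{\min}(M)=\theta/2$, so Theorem 2 matches this bound.

*A constant expected gain requires a fixed sample of size $\Theta(\theta^{-2})$. ELF-R attains it with an expected sample size that does not depend on $\theta$.*

## 6 Related work

Our setting and the separation of candidate selection from testing come from Weber et al. (2022), who build on Seldonian algorithms (Thomas et al., 2019). Bastani et al. (2026) study the sample complexity of high-confidence improvement for one objective. Prinster et al. (2026) and Jin and Egami (2026) control a risk or a harm rate at a user-specified level. We instead require several expected gains to be nonnegative relative to an incumbent whose value is unknown.

For one objective, improvement in expectation is the classical property of *absolute expediency* (Lakshmivarahan and Thathachar, 1973; Börgers et al., 2004). The case $k=1$ of Theorem 1(c) is a rule of that kind. The degeneracy obstruction at laws where improvement is possible arises only with several groups. Using analyticity to prove an impossibility has a precedent in Lehmann's (1952) work on unbiased tests of multiparameter hypotheses.

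Lemma 1 and Theorem 4 are closest to results on Bernoulli factories. Nacu and Peres (2005) relate exponential tails to analyticity, which together with our Lemma 3 would yield Theorem 4 for exponential tails. Holtz et al. (2011) and Taylor (2026) characterize polynomial tails. The threshold (1) lies between these regimes, and to our knowledge it is new.

Our constructions use several standard tools. These are symmetrization of unbiased estimators (Halmos, 1946), the Poisson product estimator (see Beskos et al., 2006), and smooth cutoffs built from infinite convolutions (Hörmander, 1983, §1.3).

## References

- H. Bastani, O. Bastani, S. Chen. A hierarchy of policy learning problems. arXiv:2607.03385, 2026.
- A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.
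- T. Börgers, A. Morales, R. Sarin. Expedient and monotone learning rules. *Econometrica*, 2004.
- P. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.*, 1946.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- O. Holtz, F. Nazarov, Y. Peres. New coins from old, smoothly. *Constr. Approx.*, 2011.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
- Y. Jin, N. Egami. Conformal policy learning with distribution-free safety guarantees. arXiv:2609.17296, 2026.
- S. Lakshmivarahan, M. Thathachar. Absolutely expedient learning algorithms for stochastic automata. *IEEE Trans. SMC*, 1973.
- E. Lehmann. Testing multiparameter hypotheses. *Ann. Math. Statist.*, 1952.
- L. Liu, S. Dean, E. Rolf, M. Simchowitz, M. Hardt. Delayed impact of fair machine learning. *ICML*, 2018.
- Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.
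- D. Prinster et al. Conformal policy control. arXiv:2603.02196, 2026.
- J. Taylor. Dice enterprises and polynomial approximation: uniform query tails. arXiv:2610.38964, 2026.
- P. Thomas et al. Preventing undesirable behavior of intelligent machines. *Science*, 2019.
- A. Weber, B. Metevier, Y. Brun, P. Thomas, B. Castro da Silva. Enforcing delayed-impact fairness guarantees. arXiv:2208.11744, 2022.

## A Proof of Theorem 1

We first prove two lemmas, which Appendix D also uses.

**Lemma 2.** *For all $P,Q\in\mathcal P$ and all $x$, we have $|\bar\pi_P(x)-\bar\pi_Q(x)|\le\mathrm{TV}(P,Q)\,\mathbf E_PN$.*

**Proof.** Run the algorithm under both laws with the same seed, using independent maximal couplings $(Z_i,Z_i')$. Let $N$ be the stopping time of the first run. The outputs agree unless $Z_i\ne Z_i'$ for some $i\le N$. The event $\{N\ge i\}$ is independent of the $i$th pair, so this has probability at most $\sum_i\Pr(N\ge i)\,\mathrm{TV}(P,Q)$. ∎

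Replacing $I$ by $1-I$ reverses the sign of a profile, because $\widehat Y/\beta-(1-\widehat Y)/(1-\beta)$ has conditional mean zero. We use this to connect any degenerate law to laws at which the groups' interests are exactly opposed.

**Lemma 3.** *Let $a$ be $\kappa$-fair in expectation, with $\kappa\in[0,1)$ and $\mathbf E_QN<\infty$ for all $Q$. For every degenerate $P$ there is $P^\circ\in\mathcal P$ such that $a$ stalls at $P_s=sP+(1-s)P^\circ$ for all $s$ near $1/2$.*

**Proof.** Relabel the groups so that $\sum_jc_jv_j=0$ with $c_1=1$. Obtain $P^\circ$ from $P$ by setting $T=1$ and replacing $I$ by $1-I$. Its first profile is $-\sum_jv_j$, and its other profiles are zero. Put
$$c_j(s)=c_j+\frac{1-s}{s}(1-c_j).$$
Then $c_1(s)=1$ and $c(1/2)=\mathbf 1$. Furthermore,
$$\sum_jc_j(s)\,v_j(P_s)=s\sum_jc_j(s)v_j-(1-s)\sum_jv_j=(2s-1)\sum_jc_jv_j=0.$$

Fairness says that $\lambda^{(j)}\cdot\Gamma\ge0$, where $\lambda^{(j)}=(1-\kappa)e_j+\kappa\mathbf 1$. These $k$ vectors are linearly independent, and their sum is a positive multiple of $\mathbf 1$. Hence $\mathbf 1$ is interior to the cone they generate. For $s$ near $1/2$, it follows that $c(s)\cdot\Gamma(Q)\ge0$ for every $Q\in\mathcal P$.

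Fix such an $s$ and a point $x$. Let $Q^\pm$ have $X=x$, $Y=0$ and $T=1$, with $I=\widehat Y$ under $Q^+$ and $I=1-\widehat Y$ under $Q^-$. The first profile of $Q^\pm$ is $\pm$ the point mass at $x$. For $Q=(1-\epsilon)P_s+\epsilon Q^\pm$, we obtain
$$0\le c(s)\cdot\Gamma(Q)=\pm\epsilon\,\big(\bar\pi_Q(x)-\beta(x)\big).$$
Divide by $\epsilon$ and let $\epsilon\downarrow0$. By Lemma 2, the two signs give $\bar\pi_{P_s}(x)=\beta(x)$. ∎

**Proof of (a).** The function $s\mapsto\bar\pi_{P_s}(x)-\beta(x)$ is a polynomial of degree at most $n$. It vanishes on an interval by Lemma 3, so it vanishes at $s=1$.

**Proof of (b).** Fix any $P$. For $t\in[-1,1]^k$, obtain $P^t$ by replacing $I$ with $1-I$, with probability $(1-t_T)/2$. This law is affine in $t$ and has profiles $t_jv_j$. Therefore
$$q_j(t)=\lambda^{(j)}\cdot\Gamma(P^t)$$
is a polynomial of total degree at most $n+1$, and it is nonnegative on the cube.

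If $t_l=0$, then $P^t$ is degenerate, so $q_j(t)=0$ by (a). Such points in the open cube are minima, so $\partial_lq_j$ also vanishes there. Thus every monomial of $q_j$ is divisible by $t_l^2$, for every $l$. A nonzero $q_j$ would have degree at least $2k>n+1$. Hence every $q_j$ is zero. Taking $t=\mathbf 1$ gives $\Gamma(P)=0$, since the $\lambda^{(j)}$ are independent.

**Proof of (c).** Let $\mathcal A$ be a countable algebra generating the Borel sets. Draw $(A_1,\dots,A_k)$ from a fixed law with full support on $\mathcal A^k$, and put $M_{jl}=v_j(A_l)$.

Each coordinate of $f=\det(M)\operatorname{adj}(M)\mathbf 1$ is a polynomial of degree $2k-1$ in the entries of $M$. Estimate each monomial by a product that uses a different data point for each factor. This gives an unbiased estimator $\hat f$, bounded in terms of $k$ and $b$. For a sufficiently small $c=c(k,b)>0$, the function $\beta+c\sum_l\hat f_l\mathbf 1_{A_l}$ is always a model. Returning it gives
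$$\Gamma(P)=c\,\mathbf E[Mf]=c\,\mathbf E[\det(M)^2]\,\mathbf 1\ge0.$$
If $P$ is nondegenerate, the vectors $(v_j(A))_j$, for $A\in\mathcal A$, span $\mathbb R^k$. Otherwise some nontrivial combination of the profiles would vanish on $\mathcal A$, and hence everywhere. So some tuple has $\det M\ne0$, and the inequality is strict. ∎

## B Proofs of Theorem 2 and Corollary 1

Throughout, $C_k$ denotes constants that depend only on $k$.

**Fairness in expectation.** Both $\det$ and $\operatorname{cof}$ are linear in each row, and the batches are independent. On $\mathcal E$, therefore,
$$\mathbf E[V\mid\text{batch }0]=\frac{\det(M)\operatorname{cof}([\mu-\hat\mu\,|\,M])}{\det(\widehat M)^2}.$$
This cofactor vector is annihilated by $[\mu-\hat\mu\,|\,M]$ and has zeroth coordinate $\det M$. Multiplying it by $[\mu\,|\,M]$ thus gives $\det(M)\hat\mu$. Since $\mathbf E\bar V=\mathbf EV$, and the factor $p'$ cancels in step 3,
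$$\Gamma(P)=(1-\gamma)\,\mathbf E\left[\mathbf 1_{\mathcal E}\Big(\frac{\det M}{\det\widehat M}\Big)^2\hat\mu\right]\ge0.$$

**Validity of the output.** Fix the dataset and order it uniformly at random. Let $d$ be the largest deviation of a batch mean from the corresponding full-sample mean, over all batches and entries. Hoeffding's inequality also holds for sampling without replacement (Hoeffding, 1963, §6). It gives $\Pr(d>y)\le C_ke^{-mb^2y^2/2}$, and so $\|d\|_q\le C_k\sqrt{q/m}/b$ for $q\ge1$.

On $\mathcal E$, equation (2) can be written as
$$V=\det(\widehat M^{-1}M')\operatorname{cof}\big(\widehat M^{-1}[\mu''-\hat\mu\,|\,M'']\big).$$
This is a fixed polynomial of degree $2k$ in the two matrix arguments, with value $e_0$ at $\mathrm{Id}$ and $[0\,|\,\mathrm{Id}]$. The arguments differ entrywise from these matrices by at most $2\sqrt k\,d/\rho$. Hence
$$\|V-\mathbf 1_{\mathcal E}e_0\|_1\le C_k\mathbf 1_{\mathcal E}\big(d/\rho+(d/\rho)^{2k}\big).$$
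Let $r=\lceil2\log(2/\delta)\rceil$ and $\zeta=\sqrt{r/m}/(b\rho)$. The hypothesis on $m$ ensures $\zeta\le1$. Hölder's inequality gives
$$\|\bar V-pe_0\|_1\le C_k\,p^{1-1/r}\zeta\le C_k(2/\delta)^{1/r}\zeta\,p'\le b\gamma\,p',$$
where the last step again uses the hypothesis on $m$. This holds for *every* dataset.

Any output other than NSF therefore has the form
$$\beta+(1-\gamma)\Big[\frac p{p'}(\pi_c-\beta)+u\Big],\qquad\|u\|_\infty\le b\gamma.\tag{3}$$
Without $u$, this is a convex combination of $\beta$ and $\pi_c$ with weight at least $\gamma$ on $\beta$. It then takes values in $[b\gamma,1-b\gamma]$, so (3) is a model.

**The Seldonian guarantee.** Suppose first that $\min_j\mu_j\ge\gamma$. If $p\ge\delta/2$, then $p'=p$, and each gain in (3) is at least $(1-\gamma)(\gamma-b\gamma)\ge0$. If $p<\delta/2$, a model other than NSF is returned with probability $\delta/2$.

Now suppose that $\min_j\mu_j<\gamma$. Then $\mathbf Ep=\Pr(\mathcal E)\le e^{-mb^2\gamma^2/2}\le\delta/2$. The probability of returning anything other than NSF is $\mathbf Ep'\le\delta$.

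**Approval.** Under the additional hypotheses, $\mathcal E$ holds whenever every estimate from batch 0 is within $\min\{\gamma,\rho/k\}$ of its mean. Hoeffding's inequality gives $\mathbf Ep\ge1-\delta/2$. The probability of returning (3) with $p'=p$ is
$$\mathbf E[p\,\mathbf 1\{p\ge\delta/2\}]\ge1-\delta.$$
In that case the output is within $\gamma+b\gamma\le2\gamma$ of $\pi_c$. ∎

**Proof of Corollary 1.** Let $D_c$ and the test data each have size of order $n$. Enumerate $\mathcal A^k$. Among the first $n$ tuples, choose indicator probes that maximize the empirical $\sigma_{\min}$ on $D_c$. By Hoeffding's inequality and a union bound, these empirical matrices converge uniformly in probability.

If $P$ is nondegenerate, some fixed tuple has an invertible matrix. The selected $\sigma_{\min}(M)$ is then bounded away from zero with probability tending to one. Apply Theorem 2 with $\gamma=\rho=n^{-1/5}$ and $\delta=1/n$, returning NSF while $n$ is too small for its hypothesis.

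Conversely, convergence would make $\Gamma_j(P)$ positive for large $n$, because gains are bounded. At a degenerate $P$, this contradicts Theorem 1(a). ∎

## C Proofs of Lemma 1 and Theorem 3

The following bound drives both the construction and its converse.

**Lemma 4.** *Suppose that laws $Q_s$ satisfy $dQ_{s+y}=(1+yu_s)\,dQ_s$ for small $y$, with $\mathbf E_su_s=0$ and $\mathbf E_su_s^2\le\sigma^2$. Let $\Phi$ be a bounded function of $m$ i.i.d. draws and an independent seed. Then $f(s)=\mathbf E_s\Phi$ satisfies*
$$|f^{(r)}(s)|\le(rm\sigma^2)^{r/2}(\mathbf E_s\Phi^2)^{1/2}\qquad(r\ge1).$$

**Proof.** Expand $f(s+y)=\mathbf E_s[\Phi\prod_i(1+yu_s(Z_i))]$. This gives $f^{(r)}(s)=r!\,\mathbf E_s[\Phi\Sigma_r]$, where $\Sigma_r$ is the $r$th elementary symmetric polynomial in the $u_s(Z_i)$. Its terms are orthogonal, so $\mathbf E_s\Sigma_r^2\le\binom mr\sigma^{2r}$. Apply Cauchy–Schwarz, together with $(r!)^2\binom mr\le(rm)^r$. ∎

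### Proof of Lemma 1

Constants here depend only on $w$. Doubling implies that $w_r$ grows at most polynomially. Also, $\sqrt{r/w_r}\le\sum_{s\le r}(sw_s)^{-1/2}$, so (1) gives $r\le Cw_r$.

**The threshold test.** Denote the signs by $B_i$ and their mean by $z/\sqrt n$. Let $t=C_0\sqrt{\log(1/(b\varepsilon))}$, where $C_0$ is a large constant. The test returns $\mathbf 1\{\sum_{i\le n}B_i\ge t\sqrt n\}$. Let $\varphi(z)$ be the probability that it returns 1.

Hoeffding's inequality gives $\varphi(z)\le e^{-(t-z)^2/2}$ for $z\le t$. It also gives $1-\varphi(z)\le e^{-t^2/2}$ for $z\ge2t$. This proves the bounds in part 2.

**A smooth cutoff.** Put $L_r=A\sqrt{rw_r}$, choosing $A\ge2$ so that $\sum_r1/L_r\le1/8$. This is possible by (1). Let $\chi$ be the convolution of the indicator of $[-\sqrt n/2-1/8,\,1/8]$ with the law of $\sum_rU_r/L_r$, where the $U_r$ are independent and uniform on $[-1,1]$. Then:

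- $0\le\chi\le1$;
- $\chi=1$ on $[-\sqrt n/2,0]$;
- $\chi=0$ outside $[-\sqrt n/2-1/4,\,1/4]$.

Convolving a function $f$ with the $r$th uniform density and differentiating gives $\frac{L_r}2[f(\cdot+1/L_r)-f(\cdot-1/L_r)]$. Hence $\chi$ is smooth, and $|\chi^{(r)}|\le L_1\cdots L_r\le L_r^r$.

Set $\psi=\varphi\chi$, extended by zero. We will estimate $\psi(z)$ without bias and subtract it.

**Fourier decay.** On the support of $\chi$, the mean $y=z/\sqrt n$ lies in $[-3/4,1/4]$. Apply Lemma 4 with $u_y=B/(1+yB)$, whose second moment is $1/(1-y^2)\le4$. After rescaling from $y$ to $z$, this gives
$$|\varphi^{(r)}|\le(2\sqrt r)^r\sqrt\varphi\le L_r^r\sqrt\varphi.$$
Leibniz's rule now yields $|\psi^{(r)}|\le(2L_r)^r\sqrt\varphi$ on the support of $\chi$. The integral of $\sqrt\varphi$ over that support is at most $\Delta:=2e^{-(t-1/4)^2/4}$.

Write $\psi(z)=\int\hat\psi(\xi)e^{\mathrm i\xi z}\,d\xi$. Then $|\hat\psi|\le\Delta$, and integration by parts gives $|\hat\psi(\xi)|\le\Delta(2L_r/|\xi|)^r$ for all $r\ge1$. Let $\nu=\nu(\xi)$ count the indices $r\ge1$ with $2e^2L_r\le|\xi|$. It follows that
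$$|\hat\psi(\xi)|\le\Delta e^{-2\nu},\qquad|\xi|<2e^2L_{\nu+1}.\tag{4}$$
The constant
$$W=\int e^{-\nu(\xi)}d\xi\le4e^2\sum_{r\ge0}L_{r+1}e^{-r}$$
is finite. Choose $C_0$ large enough that $eW\Delta\le b\varepsilon$.

**The correction.** Draw $\xi$ with density $e^{-\nu(\xi)}/W$, and set
$$\omega=\xi\sqrt n,\qquad\lambda=2e^4A^2n\,w_{\nu+1},\qquad\Lambda=\sqrt{\lambda^2+\omega^2}.$$
By (4), $\Lambda-\lambda\le\omega^2/(2\lambda)\le\nu+1$. Draw $N\sim\mathrm{Poisson}(\Lambda)$, read $N$ signs, and form
$$\Psi=\operatorname{Re}\left[We^{\nu}\hat\psi(\xi)\;e^{\Lambda-\lambda}\prod_{i=1}^N\frac{\lambda+\mathrm i\omega B_i}{\Lambda}\right].$$
Each factor in the product has modulus one, so $|\Psi|\le eW\Delta\le b\varepsilon$. Given $\xi$, the Poisson generating function shows that the product has mean $e^{\lambda-\Lambda+\mathrm i\xi z}$. Fourier inversion therefore gives $\mathbf E\Psi=\psi(z)$.

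With probability $1-\varepsilon$, the procedure runs the threshold test. Otherwise it returns $-(1-\varepsilon)\Psi/\varepsilon\in[-b,b]$. Thus $S\in[-b,1]$, and
$$\mathbf ES=(1-\varepsilon)\,\varphi(z)\,(1-\chi(z)).$$
This is nonnegative, and it is zero for $z\in[-\sqrt n/2,0]$. Part 1 follows.

**Sample size.** It suffices to treat the correction branch. A Poisson variable satisfies $\mathbf EN^q\le(\Lambda+q)^q$, by induction from $\mathbf EN^q=\Lambda\,\mathbf E(N+1)^{q-1}$. We have $\Lambda\le Cnw_{\nu+1}$ and $q\le Cw_q$. Doubling gives
$$w_{\nu+1}\le Kw_q\Big(1+\frac{\nu+1}q\Big)^{\log_2K}\le Cw_q\,e^{(\nu+1)/(4q)}.$$
Finally, $\Pr(\nu=r)\le CL_{r+1}e^{-r}$, so $\mathbf Ee^{(\nu+1)/4}\le C$. Hence $\mathbf EN^q\le(Cnw_q)^q$, which proves part 3. ∎

### Proof of Theorem 3

The signs for group $j$ have mean $\frac b2G_j(\pi_c)\in[-1/2,1/2]$. The $S_j$ are independent, and their product lies in $[-b,1]$. By Assumption 1, the output is a model. Moreover,
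$$\Gamma_j(P)=G_j(\pi_c)\prod_l\mathbf ES_l.$$
If some $G_l(\pi_c)\le0$, the product is zero. Otherwise every factor is nonnegative. Thus ELF-R is fair in expectation.

With probability at least $1-k\varepsilon$, no correction is run. In that case $N=kn$, and the output is either $\pi_c$ or NSF. An unfair candidate passes all the threshold tests with probability at most $\varepsilon$. The probability of an unfair output is therefore at most $(k+1)\varepsilon\le\delta$.

Under the stated margin, each $S_j$ equals 1 with probability at least $1-2\varepsilon$. So the output is $\pi_c$ with probability at least $1-\delta$. The moment bound follows from Minkowski's inequality. ∎

## D Proofs of Theorem 4 and Corollary 2

We use the following form of the Denjoy–Carleman theorem (Hörmander, 1983, Theorem 1.3.8).

**Property 1.** *Let $F$ be smooth on an open interval, with $|F^{(r)}|\le R_r^r$ for all $r\ge1$. Suppose that $(R_r)$ is nondecreasing and $\sum_r1/R_r=\infty$. If $F$ vanishes on a nonempty open subinterval, then $F$ vanishes identically.*

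**Proof of Theorem 4.** Fix a degenerate $P$ and a point $x$, and take the path $P_s$ from Lemma 3. Put $F(s)=\bar\pi_{P_s}(x)-\beta(x)$. Then $F=\sum_{m\ge0}F_m$, where
$$F_m(s)=\mathbf E_s\big[(a(D)(x)-\beta(x))\,\mathbf 1\{N=m\}\big].$$
Each $F_m$ is a polynomial, and $F_0$ is constant.

Fix $\theta\in(0,1/2)$ and let $s\in(\theta,1-\theta)$. The density $u_s=d(P-P^\circ)/dP_s$ has mean zero and satisfies $|u_s|\le1/\theta$. Lemma 4 and Cauchy–Schwarz give, for $r,m_0\ge1$,
$$\sum_{m\ge m_0}|F_m^{(r)}(s)|\le\frac{r^{r/2}}{\theta^r}\sum_{m\ge m_0}m^{r/2}\Pr\nolimits_s(N=m)^{1/2}\le\frac{r^{r/2}}{\theta^r}\Big(\sum_{m\ge m_0}m^{-2}\Big)^{1/2}\big(\mathbf E_sN^{r+2}\big)^{1/2}.$$
The moments are bounded uniformly in $s$. Each differentiated series therefore converges uniformly, and $F$ is smooth.

Now take $m_0=1$. We have $\mathbf E_sN^{r+2}\le(Cw_{r+2})^{r+2}$ and $w_{r+2}\le K^2w_r$, and $w_r$ grows at most polynomially. Consequently,
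$$|F^{(r)}(s)|\le\big(C_\theta\sqrt{rw_r}\big)^r$$
for a constant $C_\theta$ that does not depend on $r$ or $s$.

By Lemma 3, $F$ vanishes near $1/2$. Since (1) fails, Property 1 shows that $F$ vanishes on $(\theta,1-\theta)$. Let $\theta\downarrow0$ and apply Lemma 2 at $s=1$. This gives $\bar\pi_P(x)=\beta(x)$. ∎

**Proof of Corollary 2.** The sequence $w_r=r\log^\alpha(er)$ is a growth sequence, and it satisfies (1) exactly when $\alpha>2$. We check that having growth $w$ is equivalent to the stated tail bound.

Growth $w$ implies the tail bound by Markov's inequality, applied for large $y$ with $r=\lfloor cy/\log^\alpha(y+e)\rfloor$ and $c$ small.

Conversely, the tail bound implies that $U=N/\log^\alpha(N+e)$ has a uniformly exponential tail, so $\|U\|_r\le Cr$. For every $r\ge1$,
$$N\le CU\log^\alpha(U+e)\le C'\log^\alpha(er)\,(U+U^2/r).$$
Taking $L^r$ norms gives $\|N\|_r=O(w_r)$.

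If $\alpha\le2$, Theorem 4 shows that the algorithm stalls at $P$. If $\alpha>2$, run ELF-R with the strictly helpful model as its candidate, with $\delta=1/4$ and $n$ large. Theorem 3 gives $\mathbf ES\ge3/4-b/4>0$, so the algorithm does not stall. ∎
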